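# Ranking by Random Walk Centrality with a Constant Advantage over Chance Is as Hard as Computing It to High Precision

Claude

*Autonomous unpublished manuscript*

**Abstract.** The random walk centrality of all nodes can be approximated to any fixed relative error in near-linear time, and such algorithms are often judged by the Kendall correlation of their ranking with the true one. We ask what it costs to guarantee a positive correlation on every graph. Suppose that a pair of nodes counts as correctly ordered whenever their centralities are within $2^{-P}$. For every fixed $\gamma\in(0,1)$, we prove that guaranteeing expected correlation $\gamma$ is equivalent to computing all centralities to $P$ bits. The reductions are randomized and lose factors polynomial in $P$ and the logarithm of the graph size. Both tasks are also equivalent to computing the exact diagonal of a product of sparse integer matrices. These equivalences are unconditional. They imply that a near-linear algorithm with guaranteed correlation $0.01$ would multiply $n\times n$ matrices with $O(\log n)$-bit entries in $\tilde O(n^2)$ time. Under the $k$-Cycle Hypothesis, one Laplacian solve per node has the optimal exponent on sparse graphs for every fixed $\gamma$.

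**Index Terms.** Random walk centrality, Kendall tau, hitting time, fine-grained complexity, noisy binary search, list decoding.

## I. Introduction

A centrality measure assigns a number to each node of a network, but its users often keep only the order of these numbers. Accordingly, approximation algorithms are evaluated in two ways: by the error of their values, and by the correlation of their ranking with the true one.

Random walk centrality (RWC), the mean time needed to hit a node from the stationary distribution, is a case in point. One Laplacian solve gives the RWC of one node to high precision, so a graph with $n$ nodes and $m$ edges can be handled in $\tilde O(mn)$ time. Zhang, Xu and Zhang [2] approximate all values to relative error $\epsilon$ in $\tilde O(m/\epsilon^2)$ time. Liu, Xie, Zehmakan and Zhang [1] use a pivot node to reduce the task to a single solve and the diagonal of an inverse matrix. They derive two practical algorithms, and report the Kendall correlation of both on real networks.

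The guarantees in these works concern values. They say nothing about the order of nodes whose values are close, and such pairs may be the great majority. One might still hope for a weak guarantee on ranks. A random ranking orders half of the pairs correctly, degrees are informative, and any few nodes can be evaluated precisely. Can a fast algorithm order 51% of the pairs correctly on every graph?

In this paper, we show that such an algorithm can be converted into one that computes every value to high precision, with the same exponent in the running time. In fact, it can be made to compute the exact diagonal of any product of sparse integer matrices. In this sense the pivot reduction of [1] can be reversed, even if only a weakly correlated ranking is available.

The conversion has two parts. The first builds unweighted graphs in which most pairs of nodes encode the comparison of an unknown integer with a threshold of our choice. The ranking algorithm sees the whole graph and may place its errors adversarially, yet a noisy binary search recovers a small fraction of the integers. The second part makes these integers carry the symbols of a Reed–Solomon codeword, so that a small fraction suffices.

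Our contributions are the following.

- We reduce the diagonal of a sparse product to ranking with expected correlation $\gamma$, with overhead polynomial in $1/\gamma$ (Theorem III.1).
- For fixed $\gamma\in(0,1)$, we prove that ranking at resolution $2^{-P}$, computing all RWCs to $P$ bits, and computing diagonals of sparse products have the same time exponent (Theorem III.2).
- We derive consequences for matrix multiplication, and a lower bound under the $k$-Cycle Hypothesis that is tight on sparse graphs for fixed $\gamma$ (Section VI).

These are worst-case results. Our graphs have many nodes with extremely close centralities, as they must in view of [2], so nothing here conflicts with the experiments of [1].

**Roadmap.** Section II gives definitions and tools, and Section III states the main theorems. Sections IV and V present the two parts of the reduction. Section VI completes the equivalence and draws the consequences. Section VII discusses related work.

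## II. Preliminaries

### A. Notations

We write $\log$ for the binary logarithm, and $\tilde O(\cdot)$ hides polylogarithmic factors. Algorithms may be randomized. Time counts arithmetic operations. Apart from the solver of Lemma II.3, which we use as published, our reductions handle only numbers of length polynomial in the stated parameters, so their bounds also hold for bit operations.

For $s,k\ge2$, an *$(s,k)$-product* is a matrix $M=M_1\cdots M_k$ given by its factors. Each factor is an $s\times s$ integer matrix with at most $s$ nonzero entries, all of absolute value at most $2^k$. A *linear circuit* is an acyclic circuit in which each gate computes a fixed linear combination of at most two earlier values.

### B. Graphs and Electrical Networks

A *graph* is simple, connected, undirected and unweighted, with $n$ nodes, $m$ edges and degrees $d_u$. A *network* may have parallel edges and arbitrary positive conductances. We write $L_v$ for the Laplacian without the row and column of $v$. The effective resistance between $u$ and $v$ is $R_{uv}=(L_v^{-1})_{uu}$. By Rayleigh's monotonicity law, multiplying each edge resistance by a factor in $[1-\epsilon,1+\epsilon]$ multiplies each effective resistance by such a factor.

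### C. Random Walk Centrality and Rankings

Let $\mathcal H_{uw}$ be the expected time for a random walk from $u$ to hit $w$. The RWC of $u$ is $\mathcal H_u=\sum_i\frac{d_i}{2m}\mathcal H_{iu}$. The classical identities $\mathcal H_{uw}+\mathcal H_{wu}=2mR_{uw}$ and $\mathcal H_{wu}-\mathcal H_{uw}=\mathcal H_u-\mathcal H_w$ [4] give

$$\mathcal H_u-\mathcal H_w=2mR_{uw}-2\mathcal H_{uw}.\tag{1}$$

This is the pivot formula of [1] in terms of hitting times. If $\varphi$ is the potential of a unit current from $u$ to $w$ with $\varphi_w=0$, then [5]

$$\mathcal H_{uw}=(L_w^{-1}d_{-w})_u=\sum_id_i\varphi_i=\sum_{ij\in E}(\varphi_i+\varphi_j),\tag{2}$$

where $d_{-w}$ is the degree vector without its entry at $w$.

A *ranking* is a bijection $\sigma$ from the nodes to $\{1,\dots,n\}$. At *resolution* $P$, a pair with $\sigma_u<\sigma_w$ scores $-1$ if $\mathcal H_u>\mathcal H_w+2^{-P}$, and $+1$ otherwise. Let $\tau_P(\sigma)$ be the average score of all $\binom n2$ pairs. We allow $P=\infty$, in which case only exact ties are forgiven.

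A *$\gamma$-ranker* is an algorithm that, given a graph and $P$, returns a ranking with $\mathbb E[\tau_P]\ge\gamma$. The Kendall coefficient used in [1] is at most $\tau_\infty$, which is at most $\tau_P$. Our reduction therefore also applies to any algorithm with a guarantee on that coefficient.

### D. Existing Tools

**Lemma II.1** (Cantor and Kaltofen [6]). *Over a prime field, multiplication by a fixed polynomial of degree $O(N)$, and hence by a fixed Toeplitz matrix with dimensions at most $N$, has a linear circuit of size $\tilde O(N)$ and depth $O(\log N)$. It can be built with $\tilde O(N)$ operations.*

**Lemma II.2** (Sudan [7], Alekhnovich [8]). *Given $N$ points of $\mathbb F_p^2$ with distinct abscissae and $1\le D\le N$, at most $2\sqrt{N/D}$ polynomials of degree at most $D$ pass through $2\sqrt{ND}$ or more of the points. They can be listed, with probability at least $0.99$, in time $N\operatorname{poly}(N/D,\log p)$.*

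**Lemma II.3** (Peng and Spielman [9, Theorems 4.5 and 6.5]). *Given a graph, a node $v$ and $b\ge1$, one can build in time $m\operatorname{poly}(b,\log m)$ a linear circuit of depth $\operatorname{poly}(b,\log m)$ with coefficients bounded by $\operatorname{poly}(m)$. With probability at least $1-2^{-b}$, its matrix $Z$ satisfies $\|Z-L_v^{-1}\|_2\le2^{-b}$.*

The coefficient bound holds because all diagonal matrices in the chain of [9] are within a constant factor of the degree matrix. The success probability stated there is $1/2$. It is amplified by testing $I-L_vZ$ on random sign vectors and repeating.

## III. New Formulation of RWC Ranking

Our main theorem says that a weak ranker can carry out exact sparse linear algebra. After decreasing $\gamma$ by a factor of at most two, we may assume that $1/\gamma$ is an integer.

**Theorem III.1.** *There is an absolute constant $C$ with the following property. Given an $(s,k)$-product and a $\gamma$-ranker, one can compute all diagonal entries of the product with probability at least $2/3$. With $\kappa=k\lceil\log s\rceil/\gamma$, the computation makes at most $\kappa^C$ calls to the ranker and takes $O(s\kappa^C)$ additional time. Every call has $P\le\kappa^C$, $m\le s\kappa^C$ and $m\le2n$, and the ranker's guarantee is needed only on such inputs.*

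**Theorem III.2.** *Fix $a\ge1$ and $\gamma\in(0,1)$. The following are equivalent.*

1. *There is a $\gamma$-ranker with running time $m^a\operatorname{poly}(P,\log m)$.*
2. *All RWCs of a graph can be computed within $2^{-P}$, with probability at least $2/3$, in time $m^a\operatorname{poly}(P,\log m)$.*
3. *The diagonal of an $(s,k)$-product can be computed exactly, with probability at least $2/3$, in time $s^a\operatorname{poly}(k,\log s)$.*

**Remark III.3** (Values versus ranks). Statements 2 and 3 do not involve $\gamma$, so correlation $0.01$ and correlation $0.99$ have the same exponent as high precision. For values, in contrast, every fixed relative accuracy is attainable with exponent $1$.

The proof of Theorem III.1 follows this paradigm.

> **From rankings to exact diagonals**
>
> 1. **Encoding.** Extend the diagonal to a Reed–Solomon codeword whose symbols are weighted counts of closed walks.
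> 2. **Search.** Use rankings to run a noisy binary search for all the counts at once.
> 3. **Recovery.** List decode the results, and identify the codeword by evaluating one random symbol directly.

We begin with the search, which is where RWC enters.

## IV. RankSearch Algorithm: Noisy Binary Search

In this section, $W$ is a symmetric $\nu\times\nu$ matrix of nonnegative integers. It has zero diagonal, at most four nonzero entries in each row, and row sums at most an integer $\Delta\ge2$. We are given $K\ge1$ and a set $X$ of $N$ indices, where $N$ is a positive multiple of $B=8/\gamma$. The goal is to guess $(W^K)_{xx}$ for a noticeable fraction of the $x\in X$.

Put $U=8\Delta^{K+1}$ and $Y=2U^K\ge64$, and define

$$Z_x=\sum_{t=0}^KU^{K-t}(W^t)_{xx}.$$

Since $(W^t)_{xx}\le\Delta^t$, we have $0\le Z_x<Y$ and $Z_x\bmod U=(W^K)_{xx}$. The Neumann series gives

$$U^K\big((I-W/U)^{-1}\big)_{xx}=Z_x+\xi_x,\qquad 0\le\xi_x\le\frac{\Delta^{K+1}/U}{1-\Delta/U}\le\frac14.\tag{3}$$

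We search for the whole integer $Z_x$ and only then read off its last digit. In this way the shorter walks, which dominate the centrality, never have to be cancelled.

### A. Theoretical Foundation

Two lemmas let us simulate precise conductances by small unweighted graphs. Networks of logarithmic size with a prescribed resistance are well known (see Kenyon [10]), and we include a simple approximate version.

**Lemma IV.1.** *Given a rational $r\in[1,3]$ and an integer $b\ge1$, one can construct in polynomial time a graph with at most $152b$ edges and two nonadjacent terminals whose effective resistance is within $2^{-b}$ of $r$.*

*Proof.* With the side of size two as terminals, $K_{2,2}$ has resistance $1$ and $K_{2,8}$ has resistance $1/4$. Put a graph of resistance $\rho$ in parallel with $K_{2,2}$, and the result in series with $j$ copies of $K_{2,8}$. The new resistance is
$$\psi_j(\rho)=\frac j4+\frac{\rho}{1+\rho}.$$
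Each $\psi_j$ is $\frac14$-Lipschitz on $[1,3]$. For $j=2,\dots,9$, the images $\psi_j([1,3])=[\frac{j+2}4,\frac{j+3}4]$ have union $[1,3]$.

Taking preimages $b$ times, we write $r=\psi_{j_1}\circ\dots\circ\psi_{j_b}(\rho)$ with $\rho\in[1,3]$. Replacing $\rho$ by $1$ changes the value by at most $2\cdot4^{-b}\le2^{-b}$. The resulting graph has at most $4+148b$ edges. ∎

A small two-terminal graph cannot have a tiny conductance. For that we use the pivot as a third terminal.

**Lemma IV.2.** *Given a rational $\zeta\in(0,1]$, one can construct a network with terminals $i,j,v$ and $O(1+\log(1/\zeta))$ edges, all with conductance in $[1/3,1]$. It is electrically equivalent to an edge $ij$ of conductance $\zeta$ together with edges $iv$ and $jv$ of a known conductance $\zeta'\in[0,1)$.*

*Proof.* Take a path from $i$ to $j$ with $\ell\ge0$ interior nodes, join each interior node to $v$, and give all edges conductance $\lambda$. We call this a *fan*.

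Let $D_\ell$ be the determinant of the $\ell\times\ell$ tridiagonal matrix with diagonal entries $3$ and off-diagonal entries $-1$. Then $D_{-1}=0$, $D_0=1$ and $D_{\ell+1}=3D_\ell-D_{\ell-1}$, so $2D_\ell\le D_{\ell+1}\le3D_\ell$. The first row of the inverse matrix begins with $D_{\ell-1}/D_\ell$ and ends with $1/D_\ell$. Eliminating the interior nodes thus leaves conductance $\lambda/D_\ell$ on $ij$, and
$$\zeta'=\lambda\Big(1-\frac{D_{\ell-1}+1}{D_\ell}\Big)$$
on $iv$ and $jv$. These formulas also hold for $\ell=0$. Take the largest $\ell$ with $\zeta D_\ell\le1$, and put $\lambda=\zeta D_\ell$. ∎

The order of two nodes normally depends on two unknown values. To make it depend on only one, we place the unknowns on widely separated scales. Split $X$ into $B$ groups of equal size, and let $g(x)\in\{1,\dots,B\}$ be the group of $x$. Define

$$\alpha_x=Y^{-g(x)},\qquad\delta_x=\frac{\alpha_x^2}{512\,U^K},\qquad b=\Big\lceil\log\frac{32}{\min_x\delta_x}\Big\rceil=O\Big(\frac{K^2\log\Delta}{\gamma}\Big).$$

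For thresholds $\theta\in\{0,\dots,Y-1\}^X$, let $\chi_x=1$ if $Z_x>\theta_x$, and $\chi_x=-1$ otherwise.

**Lemma IV.3** (Comparison graph). *Given $\theta$, one can construct in time $\nu\operatorname{poly}(b,\log\nu)$ a graph $G_\theta$ with $m=O(\nu Bb^2)$ and $m\le2n$. It has disjoint node sets $S_x$, $x\in X$, of a common size $\Lambda$, with the following properties.*

*(a) At most $N\Lambda/(2B)$ nodes lie outside these sets.*

*(b) If $u\in S_x$, $w\in S_y$ and $g(x)<g(y)$, then $\chi_x(\mathcal H_u-\mathcal H_w)>2^{-b}$.*

*Proof.* **The network.** Its nodes are the indices of $W$, a *port* $o_x$ for each $x\in X$, and a pivot $v$. Join indices $i,j$ with conductance $8W_{ij}/U$, and join $x$ to $o_x$ with conductance $\alpha_x$. At each node, these edges number at most five and have total conductance below $1$.

Next join each node to $v$, so that its total conductance becomes $8+\alpha_x^2/8$ at $x\in X$ and $8$ at the other indices and the ports. These edges have conductance in $[7,8]$.

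The port block of $L_v$ is $8I$, and its Schur complement is exactly $8(I-W/U)$. Block inversion and (3) give

$$R_{o_xv}=\frac18+\frac{\alpha_x^2}{64}\cdot\frac18\big((I-W/U)^{-1}\big)_{xx}=\frac18+\delta_x(Z_x+\xi_x).\tag{4}$$

The edge from $o_x$ to $v$ also shows that $R_{o_xv}\le1/7$.

**The core.** Replace each edge not incident to $v$ by a fan, and subtract its $\zeta'$ from the edges joining its endpoints to $v$. This preserves (4). The original edges at $v$ retain conductances in $(2,8]$, and we split each into at most eight parallel edges with conductances in $[1/2,1]$.

Every edge now has resistance in $[1,3]$. Replace it by the graph of Lemma IV.1, and attach a triangle at $v$ to make the result non-bipartite. This is the *core*, a simple graph with $m_0=O(\nu b^2)$ edges that does not depend on $\theta$. By Rayleigh's law, (4) holds in the core up to an error of $2^{-b}$, and $R_{o_xv}\le1/6$.

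**The tails.** For each $x$ we will choose $r_x\in[2,6]$. Join the graph of Lemma IV.1 for $r_x/2$ in series with its mirror image. Add pendant edges at the junction until there are exactly $f=304b$ edges. This *tail* has resistance $\tilde r_x$, with $|\tilde r_x-r_x|\le2\cdot2^{-b}$.

Identify one end of the tail with $o_x$. To the other end $t_x$, attach a set $S_x$ of
$$\Lambda=\big\lceil 2B(m_0+Nf+1)/N\big\rceil$$
leaves. This defines $G_\theta$. The number of edges $m=m_0+N(f+\Lambda)$ does not depend on the $r_x$. At most $m_0+Nf+1$ nodes lie outside the sets $S_x$, and (a) and both bounds on $m$ follow.

**Hitting times.** A unit current from $o_x$ to $v$ has constant potential on each tail and its leaves. By (2), the numbers $h_x=\mathcal H_{o_xv}/m$ do not depend on the tail resistances. They are all obtained from one system in the matrix $L_v$ of the core, with the degree of each port increased by $2(f+\Lambda)$ on the right-hand side. Moreover, $0\le h_x\le2R_{o_xv}\le1/3$.

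This system is well conditioned. Assigning each fan to one of its endpoints partitions the edges of the core into connected pieces that contain $v$ and have $O(b^2)$ edges each. Cauchy–Schwarz along paths to $v$ within each piece gives $\lambda_{\min}(L_v)=\Omega(b^{-4})$. Nodes other than $v$ have degree $O(b)$, so $\lambda_{\max}(L_v)=O(b)$. Richardson iteration therefore finds $\tilde h_x\in[0,1/3]$ with $|\tilde h_x-h_x|\le2^{-b}$ within the stated time.

Now consider a unit current from $t_x$ to $o_x$. Its potential $\varphi$ equals $\tilde r_x$ on $S_x$ and vanishes beyond $o_x$. The mirror symmetry of the tail takes $\varphi$ to $\tilde r_x-\varphi$. Hence (2) gives
$$\mathcal H_{t_xo_x}=(f+2\Lambda)\tilde r_x.$$

**Centralities.** Put $q=(f+2\Lambda)/m\le2/N\le1/4$. For $u\in S_x$, apply (1) to the pairs $(u,t_x)$, $(t_x,o_x)$ and $(o_x,v)$, and add:

$$\mathcal H_u-\mathcal H_v=2m-2+2m\big[(1-q)\tilde r_x+R_{o_xv}-h_x\big].\tag{5}$$

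We choose $r_x$ by
$$(1-q)r_x=3+\tilde h_x-\delta_x\big(\theta_x+\tfrac12\big).$$
The right side lies in $[2.9,3.4]$, so $r_x\in[2,6]$ as required. The errors in $\tilde r_x$, $R_{o_xv}$ and $\tilde h_x$ total at most $4\cdot2^{-b}\le\delta_x/8$. By (4), the bracket in (5) therefore equals $\frac{25}8+\delta_xz_x$, where
$$\Big|z_x-\big(Z_x+\xi_x-\theta_x-\tfrac12\big)\Big|\le\tfrac18.$$
Since $Z_x$ and $\theta_x$ are integers in $[0,Y)$ and $0\le\xi_x\le1/4$, we get $1/8\le\chi_xz_x\le Y$.

If $g(x)<g(y)$, then $\delta_y\le\delta_x/Y^2$. For $u\in S_x$ and $w\in S_y$ it follows that
$$\chi_x(\mathcal H_u-\mathcal H_w)=2m\chi_x(\delta_xz_x-\delta_yz_y)\ge2m\delta_x\Big(\frac18-\frac1Y\Big)>2^{-b}.\qquad∎$$

From a ranking $\sigma$ of $G_\theta$ we extract a *vote* on each sign $\chi_x$:

$$c_x=\frac1{N\Lambda^2}\sum_{u\in S_x}\ \sum_{y:\,g(y)>g(x)}\ \sum_{w\in S_y}\operatorname{sgn}(\sigma_u-\sigma_w)\in[-1,1].\tag{6}$$

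One pass through the ranking, with a counter for each group, computes all votes in $O(nB)$ time.

**Lemma IV.4.** *If $\sigma$ is the output of a $\gamma$-ranker on $G_\theta$ with $P=b$, then $\mathbb E\big[\frac1N\sum_x\chi_xc_x\big]\ge3\gamma/8$.*

*Proof.* There are $\frac12(N\Lambda)^2(1-1/B)$ pairs of the kind described in Lemma IV.3(b). By (a), their share of all pairs is at least
$$(1-1/B)\big(1+1/(2B)\big)^{-2}\ge1-2/B=1-\gamma/4.$$
By (b), such a pair scores exactly $\chi_x\operatorname{sgn}(\sigma_u-\sigma_w)$. Every other pair scores at most $1$. Thus
$$\tau_b(\sigma)\le\frac\gamma4+\frac{(N\Lambda)^2}{\binom n2}\cdot\frac1N\sum_x\chi_xc_x.$$
Take expectations, and note that $(N\Lambda)^2\le2\binom n2$. ∎

### B. Algorithm Design

Lemma IV.4 bounds only an average. The ranker may lie about most indices in every round, and may change the indices about which it is truthful. We therefore run a separate search for each $x$ that never commits to an answer. We use the weighted-median method for searching with lies [11], [12], with the real-valued votes as answers.

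> **Algorithm 1: RankSearch$(W,K,X,\gamma)$**
>
> 1. Set $\eta=\gamma/8$ and $T=\eta^{-2}\lceil\log Y\rceil$. Set $\omega_x(z)=1/Y$ for all $x\in X$ and $z\in\{0,\dots,Y-1\}$.
> 2. Repeat for $T$ rounds:
>    - For each $x$, choose $\theta_x$ so that the values below it and the values above it each carry at most half of the total weight of $\omega_x$.
>    - Call the ranker on $G_\theta$ with $P=b$, and compute the votes (6).
>    - For each $x$, set $\omega_x(\theta_x)=0$ and multiply every other $\omega_x(z)$ by $1+\eta c_x\operatorname{sgn}(z-\theta_x)$.
> 3. Choose one round uniformly at random, and return its thresholds $\theta_x\bmod U$.

### C. Performance Analysis

**Theorem IV.5.** *RankSearch makes $T=O(\gamma^{-2}K^2\log\Delta)$ calls to the ranker and takes $\nu\operatorname{poly}(b,\log\nu)$ additional time. The expected fraction of $x\in X$ for which it returns $(W^K)_{xx}$ is at least $\beta=\gamma/(8T)$.*

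*Proof.* Each $\omega_x$ is piecewise constant with at most $2T+1$ pieces, and is stored in that form. With Lemma IV.3, this gives the running time.

An update multiplies the total weight of $\omega_x$ by at most $\frac12(1+\eta c_x)+\frac12(1-\eta c_x)=1$. So no weight ever exceeds $1$.

Call $x$ *found* if $\theta_x=Z_x$ in some round. Otherwise, with superscripts denoting rounds, the final weight of $Z_x$ is
$$\frac1Y\prod_{t=1}^T\big(1+\eta c_x^t\chi_x^t\big)\le1.$$
Using $\ln(1+y)\ge y-y^2$ for $|y|\le1/2$, we obtain
$$\frac1T\sum_{t=1}^Tc_x^t\chi_x^t\le\eta+\frac{\ln Y}{\eta T}\le\frac\gamma4.$$
For a found $x$, the same average is at most $1$.

Apply Lemma IV.4 in each round, conditionally on the earlier rounds, and average over rounds. This gives
$$\frac{3\gamma}8\le\frac\gamma4+\mathbb E[\text{fraction of found }x].$$
For a found $x$, the last step selects a round with $\theta_x=Z_x$ with probability at least $1/T$. It then returns $Z_x\bmod U=(W^K)_{xx}$. ∎

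## V. RankDecode Algorithm: List Decoding

RankSearch is right on few indices, and we cannot tell which. We therefore apply it to an encoding of the diagonal. The encoding follows the interpolation idea in Williams's batch evaluation protocol [13].

Let $M$ be an $(s,k)$-product. Let $N\ge2s$, and let $p$ be a prime in $[p_0,2p_0]$, where $p_0=N^3(s2^k)^k$. Let $\ell_1,\dots,\ell_s$ be the Lagrange basis over $\mathbb F_p$ for the points $1,\dots,s$. Define

$$Q(t)=\sum_{i,j=1}^s\ell_i(t)M_{ij}\ell_j(t).$$

Then $\deg Q<2s$ and $Q(i)\equiv M_{ii}\pmod p$. Since $|M_{ii}|\le(s2^k)^k<p/2$, the polynomial $Q$ determines the diagonal. Any single value of $Q$ costs $O(sk)$ field operations, by applying the factors of $M$ to one vector. We now express many values of $Q$ as counts of closed walks.

**Lemma V.1.** *The matrix of a linear circuit with $S\ge2$ values and depth $d\ge1$ is a product of $O(d\log S)$ rectangular matrices of dimensions $O(S)$. Each has at most two nonzero entries in every row and column, and each nonzero entry is $1$ or a coefficient of the circuit.*

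*Proof.* Carrying all values from one level to the next gives $O(d)$ factors with $O(S)$ nonzero entries each. To apply such a factor, copy each input once for each nonzero entry in its column, multiply the copies by these entries, and add the results in each row. Perform the copying and adding with binary trees padded to a common depth $O(\log S)$. Every level is then a matrix of the required form. ∎

**Lemma V.2.** *One can construct in time $N\operatorname{poly}(k,\log N)$ an input $(W,K,X)$ as in Section IV, with $\Delta=4p$, $K=\operatorname{poly}(k,\log N)$ and $X=\{1,\dots,N\}$, such that*
$$(W^K)_{xx}\equiv2Q(s+x)\pmod p\qquad(x\in X).$$

*Proof.* Let $E$ be the $N\times s$ matrix with $E_{xi}=\ell_i(s+x)$, so that $Q(s+x)=(EME^\top)_{xx}$. With $\Pi(t)=\prod_{i=1}^s(t-i)$, we have
$$E_{xi}=\Pi(s+x)\cdot\frac1{s+x-i}\cdot\frac1{\Pi'(i)}.$$
Thus $E$ is a Toeplitz matrix between two diagonal matrices, whose entries can be read from a table of factorials.

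By Lemmas II.1 and V.1, we can write $EME^\top=F_1\cdots F_K$ over $\mathbb F_p$, with at most two nonzero entries in each row and column of each factor. Append identity factors so that $K\ge3$ is odd, and lift all entries to $\{0,\dots,p-1\}$.

Arrange disjoint index sets $V_0=X,V_1,\dots,V_{K-1}$ in a cycle, with $V_K=V_0$, so that $F_j$ has rows $V_{j-1}$ and columns $V_j$. Let $W$ have block $F_j$ at $(V_{j-1},V_j)$ and block $F_j^\top$ at $(V_j,V_{j-1})$. It has the properties required in Section IV.

The net displacement around the cycle of a closed walk of length $K$ is a sum of $K$ signs, and is divisible by $K$. Since $K$ is odd, it equals $\pm K$. Hence $(W^K)_{xx}=2(F_1\cdots F_K)_{xx}$ for $x\in V_0$. ∎

### A. The Decoding Algorithm

> **Algorithm 2: RankDecode$(M,\gamma)$**
>
> 1. Set $N=8s\kappa^{C_1}$ for a large absolute integer $C_1$. Choose $p$, and build $(W,K,X)$ by Lemma V.2.
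> 2. Repeat $\lceil6/\beta\rceil$ times: run RankSearch to obtain guesses $y_x$, and apply Lemma II.2 with $D=2s$ to the points $(s+x,\,y_x/2)\in\mathbb F_p^2$. Keep at most $2\sqrt{N/D}$ polynomials from each repetition.
> 3. Choose $t\in\mathbb F_p$ uniformly and compute $Q(t)$ directly. Select a kept polynomial with this value at $t$.
> 4. Return its values at $1,\dots,s$, lifted to $(-p/2,p/2)$.

*Proof of Theorem III.1.* The number $N$ is a multiple of $B=8/\gamma$. The quantities $\log N$, $\log p$, $K$, $\nu/N$, $b$, $T$ and $1/\beta$ are all at most $(C_1\kappa)^{C_0}$, for an absolute constant $C_0$ that does not depend on $C_1$. Since $\kappa\ge2$, we can fix $C_1$ so large that $\kappa^{C_1}\ge4(C_1\kappa)^{2C_0}$ always holds. Then $N\ge32s/\beta^2$, or equivalently
$$\beta N/2\ge2\sqrt{ND}.$$

In one repetition, the fraction of correct guesses lies in $[0,1]$ and has mean at least $\beta$ by Theorem IV.5. It is therefore at least $\beta/2$ with probability at least $\beta/2$. So, except with probability $e^{-3}$, some repetition supplies at least $2\sqrt{ND}$ points on $Q$. In the first such repetition, Lemma II.2 lists $Q$ with probability at least $0.99$.

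There are $O(\beta^{-1}\sqrt{N/D})=O(N)$ kept polynomials. Each one other than $Q$ agrees with $Q$ at $t$ with probability at most $2s/p\le N^{-2}$. A prime can be found by sampling and testing, with failure probability $0.01$. The total failure probability is at most $e^{-3}+0.02+O(1/N)$, which is below $1/3$ for large $C_1$.

The last step is a fast multipoint evaluation. The bounds on time, calls, resolution and graph size now follow from Lemmas II.2, IV.3 and V.2 and Theorem IV.5. ∎

## VI. Complexity Evaluation

### A. Equivalence

*Proof of Theorem III.2.* Theorem III.1 shows that 1 implies 3.

To see that 2 implies 1, compute all values within $2^{-P-1}$. Taking coordinatewise medians of repeated runs reduces the failure probability to $(1-\gamma)/2$. Sorting the estimates gives $\tau_P=1$ on success, so $\mathbb E[\tau_P]\ge\gamma$.

It remains to show that 3 implies 2. Choose any pivot $v$, and build the circuit of Lemma II.3 with $b=P+O(\log m)$. Let $d$ be its depth and $\Gamma\ge1$ a bound on its coefficients. Each entry of its matrix is a sum of at most $2^d$ products of at most $d$ coefficients. Rounding the coefficients to multiples of $2^{-j}$ changes that entry by at most $d(4\Gamma)^d2^{-j}$. This is below $2^{-b}$ for some $j=\operatorname{poly}(P,\log m)$.

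Apply Lemma V.1 to the rounded circuit, and multiply each factor by $2^j$. After padding with zero rows and columns and with identity factors, we have an $(s,k)$-product with $s=m\operatorname{poly}(P,\log m)$ and $k=\operatorname{poly}(P,\log m)$. We compute its diagonal, amplifying the success probability by majority vote. Rescaling gives every $R_{uv}$ within $2^{1-b}$.

By (2), applying the circuit to the degree vector gives every $\mathcal H_{uv}$, and hence $\mathcal H_v$, within $2^{-b}\operatorname{poly}(m)$. Formula (1) then gives every $\mathcal H_u$ within $2^{-P}$. ∎

### B. Lower Bounds

The *$k$-Cycle Hypothesis* [3], in its randomized form, states that for every $\epsilon>0$ there is a $k$ such that no randomized algorithm detects a $k$-cycle in a directed graph with $m$ arcs in $O(m^{2-\epsilon})$ time.

**Corollary VI.1.** *The following hold even for algorithms that only handle graphs with $m\le2n$.*

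*(a) Suppose that, for some fixed $\gamma>0$, there is a $\gamma$-ranker with time $m\operatorname{poly}(P,\log m)$. Then $n\times n$ matrices with $O(\log n)$-bit integer entries can be multiplied in randomized time $\tilde O(n^2)$.*

*(b) Under the $k$-Cycle Hypothesis, there is no $\gamma$-ranker with time $m^a\operatorname{poly}(P,\log m)$ for any fixed $\gamma>0$ and $a<2$.*

*(c) Under the same hypothesis, an $O(m^a)$-time algorithm that guarantees $\mathbb E[\tau_\infty]\ge m^{-c}$, where $a\ge1$ and $c>0$, must have $a\ge2-6Cc$. Here $C$ is the constant of Theorem III.1.*

*Proof.* (a) Let $A$ and $A'$ be the matrices. Define $J_{(i,j),l}=\mathbf 1[l=i]$ and $J'_{l,(i,j)}=\mathbf 1[l=j]$. The diagonal entry of $JAA'J'$ at $(i,j)$ is $(AA')_{ij}$. After padding, this is an $(n^2,O(\log n))$-product, and Theorem III.1 applies.

(b) We use color-coding [14]. Color the nodes of the directed graph uniformly from $\mathbb Z_k$, and keep the arcs that increase the color by one. A given $k$-cycle survives with probability at least $k^{-k}$, and every surviving closed walk of length $k$ is a simple cycle. It thus suffices to compute the diagonal of the $k$-th power of the adjacency matrix for a number of colorings that depends only on $k$. This power is an $(s,k)$-product with $s$ linear in the number of arcs. We may assume $a\ge1$, and then Theorem III.1 gives time $\tilde O(s^a)$ for every fixed $k$.

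(c) We may assume $a\le2$ and $c<1/(2C)$, since otherwise the claim is immediate. Use the reduction in (b) with $1/\gamma=\lceil s^{2c}\rceil$. For large $s$, every queried graph has $m\le s\kappa^C\le s^2$, so the algorithm achieves $\mathbb E[\tau_P]\ge m^{-c}\ge\gamma$ on it. The total time is $O(s^a\kappa^{3C})=\tilde O(s^{a+6Cc})$ for every fixed $k$. ∎

### C. Upper Bound

One solve per node takes $mn\operatorname{poly}(P,\log m)$ time, so the exponent in (b) is tight. Smaller correlations can be obtained for proportionally less work.

**Proposition VI.2.** *For $1/n\le\gamma\le1/2$, a ranking with $\mathbb E[\tau_P]\ge\gamma$ can be computed in time $\gamma mn\operatorname{poly}(P,\log m)$.*

*Proof.* By (2) and Lemma II.3, one solve estimates a given $\mathcal H_u$ within $2^{-P-1}$, with failure probability at most $\gamma/(6n)$. For the analysis, fix the random choices of this solve for every node. Let $\prec$ order all nodes by their estimates, with ties broken by index.

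Put $j=\lceil2\gamma n\rceil$. If $j>n/2$, compute and sort all estimates, which gives $\mathbb E[\tau_P]\ge1-\gamma/3\ge\gamma$. Otherwise, evaluate $j$ disjoint random pairs. Place the smaller node of each pair in a first block, the larger in a last block, and all other nodes in between. Order each block randomly.

Score pairs by $\pm1$ according to their agreement with $\prec$. The expected score is $0$ within a block, $1/3$ between an outer block and the middle block, and at least $2/3$ between the outer blocks. The expected average score is therefore at least
$$\frac{\frac23j(n-j)}{\binom n2}\ge\frac{2j}{3n}\ge\frac{4\gamma}3.$$
If all estimates are accurate, $\tau_P$ is at least the average score. Failures cost at most $2\cdot\gamma/6$ in expectation. ∎

## VII. Related Work

Fast approximation of RWC [1], [2] is closely tied to the estimation of effective resistances. The random projection method of Spielman and Srivastava [15] was followed by algorithms with a better dependence on the accuracy, on general graphs [16] and on expanders [17]. Their running times are polynomial in the inverse accuracy, so they do not resolve the gaps in our graphs.

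The closest hardness results are those of Musco et al. [18] and of Dwaraknath, Karmarkar and Sidford [17]. They reduce triangle detection to accurate estimation of resistances, and the idea of reading walk counts from a Neumann series comes from that line of work. These reductions need accurate values. Ours needs only a weakly correlated order, covers arbitrary sparse products, and has a converse. Equivalences for shortest-path centralities were proved in [19], and query lower bounds for ranking a few nodes by PageRank in [20]. We know of no earlier lower bound on the cost of rank correlation for RWC.

Polynomial encoding and list decoding are established ways to amplify algorithms that are rarely correct [21], and polynomial encodings also underlie fine-grained average-case hardness [22]. Recent work corrects algorithms that get only some entries of a matrix product, or of the solution of a linear system, right over a finite field [23]–[25]. Section V follows this tradition. Those reductions start from field elements that are sometimes exactly correct, whereas a ranking supplies no values. The new step here is Section IV, which obtains exact values from the order of RWCs in unweighted graphs.

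## VIII. Conclusion

We proved that a guarantee of any fixed positive Kendall correlation for RWC, at resolution $2^{-P}$, has the same time exponent as computing all centralities to $P$ bits and as computing diagonals of sparse products. Under the $k$-Cycle Hypothesis this exponent is two. In that case, a proof that a near-linear algorithm ranks well must use some property of the input network.

Two questions remain open. Our graphs have a pivot of large degree and many leaves, and we do not know whether the equivalence holds for graphs of bounded degree. We also made no attempt to optimize $C$, so the exact trade-off between running time and polynomially small correlation is undetermined.
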